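\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\1}{^{(1)}}
\newcommand{\FB}{sw^{\mathrm{FB}}}
\newcommand{\mech}{\mathcal{M}}

\title{Refundable Penalty Mechanisms for Allocating Resources\\ to Present-Biased Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Meir, Parkes and Wu-Yan showed how to assign resources to present-biased agents in dominant strategies, with voluntary participation and no deficit. Their theorem gives no welfare guarantee. For the same agents, we obtain these three properties together with exactly the first-best welfare, at every level of bias and sophistication. We add one instrument: a no-show penalty that is returned in full a period later. The result requires that agents know their delayed benefit when they book, and that they discount delayed money like other delayed utility. Fully naive agents have only a weak incentive to choose the right penalty. The extra instrument is necessary, since no dominant strategy mechanism that makes all payments at the time of use guarantees any positive fraction of the first best, even with randomization and subsidies. For finite multi-period environments with independent private values, we determine exactly how much bias a periodic ex post truthful mechanism can withstand when its payments are rescheduled. This yields first-best reservation systems with arrivals and reallocation, provided that each agent needs at most one slot and that shocks to her value are not amplified over time.
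\end{abstract}

\section{Introduction}\label{sec:intro}

On Monday, a gym member considers booking a Friday class. Attending costs her \$18 of effort and brings \$20 of better health later on. With probability one half, work will keep her away. She is also present-biased: on Friday she will count later benefits at half their worth, and so will skip the class even when she is free. A no-show fee would have to be at least \$8 to change her mind. Such a fee costs her at least \$4 in expectation and gains her only \$1, so she does not want it.

Suppose instead that the gym charges \$20 for a no-show and \emph{pays it back the following week}. On Monday this costs her nothing, because the charge and the refund both lie in the future. On Friday it feels like a loss of \$10, which is enough to bring her to class. The same \$20 works for any degree of bias. The more she discounts her health, the more she discounts the refund.

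Ma, Meir, Parkes and Wu-Yan~\cite{source} introduced the problem of assigning scarce resources to agents of this kind. In their \emph{two-bid penalty bidding mechanism} (2BPB), agents compete on the penalty they will accept, and winners may then raise it. Their main theorem states that 2BPB has a dominant strategy equilibrium, satisfies voluntary participation and runs no deficit, however biased or naive the agents are. Their objective is social welfare, which they evaluate by simulation. They also give an instance on which 2BPB has zero welfare, and they leave models with more periods, arrivals and reallocation to future work.

\subsection{Our results}

We keep the agents and the three periods of~\cite{source}. In particular, each agent knows her delayed benefit when she books, and discounts all delayed utility by the same factor. We let the mechanism return money in the last period.

\paragraph{First-best welfare.} The \emph{refundable penalty mechanism} collects two numbers from each agent: a bid for a resource, and a penalty that is refunded in full. It has every property asserted in the main theorem of~\cite{source}, and its dominant strategy equilibrium attains the first-best welfare on every type profile (Theorem~\ref{thm:main}). Participation is beneficial in terms of actual expected utility, even for naive agents. The budget is non-negative at every date and in every realization. Two of the three distributional assumptions of~\cite{source} are not needed.

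A fully naive agent is indifferent among refundable penalties. Giving up an $\varepsilon$ fraction of welfare makes truthful reporting strictly dominant for every agent with positive option value who is not fully naive. For the exponential and uniform type models of~\cite{source}, this extends to fully naive agents (Proposition~\ref{prop:strict}).

\paragraph{The refund is necessary.} No dominant strategy mechanism that makes all payments at the time of use guarantees a positive fraction of the first best (Theorem~\ref{thm:imp}). This covers the whole class studied in~\cite{source}. It holds even with randomization, subsidies and forced participation, and for sophisticated agents whose bias factor is known and arbitrarily close to one. Allowing a refund thus raises the optimal worst-case guarantee from $0$ to $1$.

\paragraph{Many periods.} Consider a finite environment with independent private values, and a mechanism that is truthful for rational agents in the periodic ex post sense. We give a formula for the smallest bias factor $\beta^*$ at which rescheduling its payments can keep it truthful. A single schedule then works for all factors in $[\beta^*,1]$ and all degrees of sophistication (Theorem~\ref{thm:dyn}). We deduce a first-best mechanism for reservations with arrivals and reallocation, when booking dates are known, each agent needs at most one slot, and value shocks are not amplified (Theorem~\ref{thm:res}).

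\subsection{Related Work}

The closest work is~\cite{source}, which builds on the contingent payment mechanisms of Ma, Meir, Parkes and Zou~\cite{csp} for rational agents. The model of present bias and naivete follows Laibson~\cite{laibson} and O'Donoghue and Rabin~\cite{or99,or01}.

DellaVigna and Malmendier~\cite{dm} show that a two-part tariff tailored to a known, sophisticated consumer can induce efficient use. Galperti~\cite{galperti} shows that private information about time inconsistency creates adverse selection, which can distort even a planner's commitment devices. The proof of Theorem~\ref{thm:imp} uses the same force, namely that a type who needs no commitment imitates one who does, to rule out every approximation. Other positive results rely on punishment by later selves under a preference reversal condition (Bond and Sigurdsson~\cite{bs}), on the mistaken forecasts of non-sophisticated agents (Yu~\cite{yu}), or on a long horizon and a known bias factor (Gottlieb and Zhang~\cite{gz}). Theorem~\ref{thm:main} needs none of these.

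The idea of neutralizing unknown time preferences by matching the timing of costs and benefits is due to Rogerson~\cite{rogerson} and Reichelstein~\cite{reichelstein}, in work on managerial accounting. There the principal knows the time profile of the benefits. The refundable penalty is an instance of this matching idea. We show that the amount to be shifted can be elicited in dominant strategies from competing, time-inconsistent agents, without ever lending to them.

We also use the Vickrey auction~\cite{vickrey}, the random-price method of Becker, DeGroot and Marschak~\cite{bdm}, Rochet's cycle argument~\cite{rochet}, and the dynamic pivot payments of Bergemann and V\"alim\"aki~\cite{bv}. Ashlagi, Daskalakis and Haghpanah~\cite{adh} move payments across periods to secure ex post participation by rational buyers. All proofs below are self-contained.

\section{Preliminaries}\label{sec:prelim}

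There are $m\ge1$ identical resources, a set of agents $N=\{1,\dots,n\}$, and periods $0,1,2$. Resources are assigned in period~0 and may be used in period~1. By using a resource, agent $i$ gets an \emph{immediate value} $V_i\1\in[-\infty,\infty)$ in period~1 and a \emph{future value} $w_i\ge0$ in period~2. The immediate value has distribution $F_i$, and she privately observes it in period~1. We write $V_i=V_i\1+w_i$ and $x^+=\max\{x,0\}$.

Agents are risk neutral, and utility in each period is value minus payment. Agent $i$ multiplies the utility of all later periods by her \emph{bias factor} $\beta_i\in[0,1]$. She believes that her later selves will use a factor $\bt_i\in[\beta_i,1]$. She is \emph{rational} if $\beta_i=1$, \emph{sophisticated} if $\bt_i=\beta_i$, and \emph{fully naive} if $\beta_i<\bt_i=1$. Her type is $\theta_i=(F_i,w_i,\beta_i,\bt_i)$, and her period~0 report is based on $(F_i,w_i,\bt_i)$. Nothing is paid or consumed in period~0. As in~\cite{source}, she therefore ranks reports by the undiscounted sum of her utilities in periods 1 and~2.

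Three assumptions are made in~\cite{source}:
\[
\text{(A1) } \E{V_i^+}>0,\qquad \text{(A2) } \E{V_i^+}<\infty,\qquad \text{(A3) } \E{V_i}<0 .
\]
Unless stated otherwise, we assume only (A2). We call $\E{V_i^+}$ the \emph{option value}. Our examples use the $(c_i,p_i)$ model of~\cite{source}, in which $V_i\1=-c_i$ with probability $p_i$ and $V_i\1=-\infty$ otherwise.

\subsection{Mechanisms with Refunds}

A mechanism maps period~0 reports to a set of at most $m$ assigned agents, and to payments. An assigned agent faces three amounts:
\begin{enumerate}[$\bullet$]
\item a \emph{base payment} $y$, which she pays in period~1 in any case;
\item a \emph{penalty} $z$, which she pays in period~1 after a no-show;
\item a \emph{refundable penalty} $d\ge0$, which she pays in period~1 after a no-show and then recovers in period~2.
\end{enumerate}
An unassigned agent faces only a base payment. The \emph{two-period mechanisms} of~\cite{source} are those with $d=0$.

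In period~1, an agent with factor $\kappa$ compares $V_i\1+\kappa w_i$ with $-z-d+\kappa d$. Ties are resolved in favor of use, so she uses the resource exactly when
\begin{equation}\label{eq:use}
V_i+z\ \ge\ (1-\kappa)(w_i-d).
\end{equation}
Before the base payment, her expected utility from the viewpoint of period~0 is
\begin{equation}\label{eq:u}
u_i(z,d;\kappa)=-z+\E{(V_i+z)\,\one{V_i+z\ge(1-\kappa)(w_i-d)}} .
\end{equation}
Taking $\kappa=\bt_i$ gives her \emph{subjective} utility, and taking $\kappa=\beta_i$ gives her \emph{actual} utility.

\begin{definition}[\cite{source}]
A \emph{dominant strategy equilibrium} (DSE) specifies for each type a report that maximizes subjective expected utility against all reports of the others. It satisfies \emph{voluntary participation} (VP) if this utility is always non-negative. It satisfies \emph{no deficit} (ND) if expected revenue is non-negative on every type profile.
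\end{definition}

\emph{Social welfare} is the expected sum of $V_i$ over the agents who actually use a resource. Agent $i$ contributes at most $\E{V_i^+}$. Hence no mechanism that assigns in period~0, even one that knows all types, exceeds the \emph{first best}
\[
\FB(\theta)=\max_{A\subseteq N,\ |A|\le m}\ \sum_{i\in A}\E{V_i^+}.
\]

\section{The Refundable Penalty Mechanism}\label{sec:rp}

\begin{definition}[Refundable penalty mechanism]
In the \emph{refundable penalty mechanism} (RP), each agent submits a bid $b_i\ge0$ and an amount $d_i\ge0$ in period~0.
\begin{enumerate}[$\bullet$]
\item Allocation rule: the $\min\{m,n\}$ highest bidders are assigned, with ties broken at random.
\item Payment rule: an assigned agent $i$ has base payment equal to the $(m+1)$th highest bid (zero if $n\le m$), penalty $z=0$, and refundable penalty $d_i$. Other agents pay nothing.
\end{enumerate}
\end{definition}

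The analysis rests on the fact that one choice of $d$ is optimal for all bias factors at once.

\begin{lemma}\label{lem:key}
Assume (A2), and let $z\in\mathbb{R}$, $d\ge0$ and $\kappa\in[0,1]$. Let $D$ be the event that exactly one of \eqref{eq:use} and $V_i+z\ge0$ holds. Then
\[
u_i(z,d;\kappa)=\E{\max\{V_i,-z\}}-\E{|V_i+z|\,\one{D}} .
\]
If $d=w_i$, then $D$ is empty for every $\kappa$.
\end{lemma}

\begin{proof}
We have $\E{\max\{V_i,-z\}}=-z+\E{(V_i+z)\one{V_i+z\ge0}}$. Subtract \eqref{eq:u}. The integrands agree outside $D$ and differ by $|V_i+z|$ on $D$. When $d=w_i$, the right side of \eqref{eq:use} is zero.
\end{proof}

The next example shows that ordinary penalties cannot play this role.

\begin{example}\label{ex:one}
The gym member of Section~\ref{sec:intro} has $c_1=18$, $p_1=1/2$, $w_1=20$ and $\beta_1=1/2$. Her actual utility without a refund is
\[
u_1(z,0;\beta_1)=\begin{cases}-z,&0\le z<8,\\ 1-z/2,&z\ge8.\end{cases}
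\]
The best non-negative penalty is zero, and under it she never attends. In contrast, $u_1(0,20;\kappa)=1=\E{V_1^+}$ for every $\kappa$. \qed
\end{example}

\begin{theorem}[First best in dominant strategies]\label{thm:main}
Assume (A2). Under RP, it is a dominant strategy for each agent $i$ to report $b_i^*=\E{V_i^+}$ and $d_i^*=w_i$, whatever $\beta_i$ and $\bt_i$ are. Moreover:
\begin{enumerate}[(i)]
\item In this equilibrium, social welfare equals $\FB(\theta)$ on every type profile $\theta$.
\item Against any reports of the others, the actual and subjective expected utilities of this strategy are equal, non-negative, and independent of $\beta_i$ and $\bt_i$.
\item For all reports and realizations, every agent's cumulative net payment is non-negative at the end of every period.
\end{enumerate}
In particular, RP satisfies VP and ND.
\end{theorem}

\begin{proof}
Fix the reports of the others. Let $y$ be the $m$th highest of their bids, or zero if there are fewer than $m$ of them. Agent $i$ is assigned if $b_i>y$, is unassigned if $b_i<y$, and has base payment $y$ whenever she is assigned. By Lemma~\ref{lem:key} with $z=0$, any report gives her at most $(\E{V_i^+}-y)^+$, for every period~1 factor $\kappa$. By the same lemma, $(b_i^*,d_i^*)$ gives her exactly this amount for every $\kappa$. Taking $\kappa=\bt_i$ proves dominance, and taking $\kappa=\beta_i$ as well proves (ii).

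In equilibrium, the assigned agents are those with the largest option values. By \eqref{eq:use}, each of them uses her resource exactly when $V_i\ge0$, and so contributes $\E{V_i^+}$. This proves (i). Finally, an assigned agent has paid $y$ or $y+d_i$ after period~1, and $y$ after period~2. This proves (iii).
\end{proof}

\begin{example}
The agent of Example~\ref{ex:one} competes for one resource with a rational agent who has $c_2=1$, $p_2=1/2$ and $w_2=1.2$. Under 2BPB each bids the largest penalty she would accept, which is $0.2$ for agent~2. If agent~1 is sophisticated, she bids $0$ and loses, and welfare is $0.1$. If she is fully naive, she bids $2$, wins, chooses the penalty $0.2$ and never attends. Welfare is then $0$, and her actual utility is $-0.2$. Under RP she wins in both cases and pays $0.1$. Welfare is $1$, and her actual utility is $0.9$. \qed
\end{example}

\subsection{Discussion}

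\paragraph{Other objectives.} RP maximizes welfare. It need not match 2BPB on utilization, and unlike 2BPB it charges agents who show up. A planner with other priorities can start from a different mechanism.

\begin{proposition}\label{prop:convert}
Let $\mech$ be a two-period mechanism with a DSE $r^*$ for rational agents whose pairs $(F_i,w_i)$ lie in a class satisfying (A2). Extend $\mech$ by letting each agent also choose her own refundable penalty. For agents in this class with arbitrary $\beta_i$ and $\bt_i$, reporting $(r_i^*,w_i)$ is dominant. In every realization, the assignment, use decisions and net payments are those of $\mech$ with rational agents.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:key}, a report $(r_i,d_i)$ gives at most the utility that a rational agent gets from $r_i$ in $\mech$, with equality if $d_i=w_i$. That utility is maximized by $r_i^*$. With $d_i=w_i$, rule \eqref{eq:use} is the rational rule, and the refundable penalty nets to zero.
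\end{proof}

Applied to the contingent second price mechanism~\cite{csp} under (A1)--(A3), this gives a mechanism that never charges an agent who shows up, and whose utilization is unaffected by present bias.

\paragraph{Strict incentives.} Two fully naive agents with the same distribution of $V_i$ have the same subjective utility for every contract, even if their future values differ. They therefore have the same best reports, so the indifference of such agents under RP cannot be removed in general. It can be removed in the following cases. Write $g_i(q)=\E{(V_i-q)^+}$ for $q\ge0$.

\begin{proposition}\label{prop:strict}
Assume (A1) and (A2), and let $\varepsilon\in(0,1)$. There is a randomized mechanism in which reporting $(g_i,w_i)$ is dominant, welfare is at least $(1-\varepsilon)\FB(\theta)$, and parts (ii) and (iii) of Theorem~\ref{thm:main} hold. Against any reports of the others, the truthful report is the unique best report
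\begin{enumerate}[(a)]
\item for every agent with $\bt_i<1$;
\item for every agent, if types and reports are restricted to a class on which $g_i$ determines $w_i$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:strict}. Part (b) applies when the support of $V_i\1$ has upper endpoint zero, since then $w_i=\min\{q\ge0: g_i(q)=0\}$. The exponential and uniform models of~\cite{source} have this property.

\paragraph{Discounting of money.} There is evidence that present bias is weaker for money than for effort~\cite{ans}. If the refund is discounted by a separate factor $\gamma_i<1$, then \eqref{eq:use} becomes $V_i+z\ge(1-\beta_i)w_i-(1-\gamma_i)d$. For agents who predict both factors correctly, the proof of Theorem~\ref{thm:main} goes through with $d_i^*=(1-\beta_i)w_i/(1-\gamma_i)$. Our guarantee for naive agents uses the common factor.

\section{The Necessity of Delayed Payments}\label{sec:imp}

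A \emph{mechanism without delayed payments} makes all its payments in period~1. It may randomize, exchange further messages in period~1, and reassign resources then. We require only that expected payments be finite and that optimal period~1 choices exist. All two-period mechanisms are of this kind.

\begin{theorem}\label{thm:imp}
Fix $n,m\ge1$, $\beta\in[0,1)$ and $\alpha\in(0,1]$. No mechanism without delayed payments has a DSE with welfare at least $\alpha\,\FB(\theta)$ on all profiles that satisfy (A1)--(A3) and have $\beta_i=\bt_i=\beta$ for every $i$. This holds without requiring VP or ND.
\end{theorem}

\begin{proof}
Suppose that there is such a mechanism, and put $\eta=\alpha/50$. Describe agent~1 by the value $X=V_1\1+\beta w_1$ that she perceives in period~1, and by $\Delta=(1-\beta)w_1$. Then $V_1=X+\Delta$. Since $\beta<1$, every distribution of $X$ and every $\Delta\ge0$ can arise. Consider two types, both of which satisfy (A1)--(A3):
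\begin{enumerate}[$\bullet$]
\item Type $L$ has $\Delta=0$, and $X$ equals $\eta^2$ or $-\eta$ with equal probability.
\item Type $H$ has $\Delta=2$, and $X$ equals $-1$ with probability $\eta$ and $-3$ otherwise.
\end{enumerate}
Give the other agents independent copies of type $L$, scaled down so that their option values sum to at most $\alpha\eta^2/4$, and fix their equilibrium strategies. Both $L$ and $H$ have $\E{V_1^+}\ge\eta^2/2$. The welfare guarantee therefore forces agent~1 to contribute at least $(\alpha/2)\E{V_1^+}$ under either type.

Let $q_L(x)$ and $q_H(x)$ be her equilibrium probabilities of use when $X=x$. Then
\[
\eta^2q_L(\eta^2)-\eta\, q_L(-\eta)\ge0,\qquad \eta\, q_H(-1)-(1-\eta)q_H(-3)\ge\alpha\eta/2 .
\]
It follows that
\begin{equation}\label{eq:q}
q_L(-\eta)\le\eta,\qquad q_H(-1)\ge\alpha/2,\qquad \eta\, q_H(-1)+(1-\eta)q_H(-3)\le2\eta .
\end{equation}

Let $r\in\{L,H\}$ also denote the equilibrium period~0 strategy of that type. After $r$, each contingent plan for period~1 yields a probability of use $q$ and an expected payment $p$. The set $K_r$ of these pairs does not depend on her true type. Her period~1 self attains
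\[
\phi_r(x)=\max_{(q,p)\in K_r}(qx-p).
\]
The function $\psi_r(x)=\phi_r(x)-\phi_r(-3)$ is non-decreasing and $1$-Lipschitz. If $(q,p)$ is optimal at $x$, then
\begin{equation}\label{eq:sub}
\psi_r(x')\ge\psi_r(x)+q\,(x'-x)\qquad\text{for all }x'.
\end{equation}

The period~0 utility of type $\theta$ from $r$ is $\phi_r(-3)+S(\theta,r)$. Here $S(\theta,r)$ is the expectation, under $\theta$, of $\psi_r(X)+\Delta q$, where $q$ is the probability of use that she selects at $X$. Adding the incentive constraints of the two types cancels the terms $\phi_r(-3)$ and gives
\[
S(L,H)+S(H,L)\le S(L,L)+S(H,H).
\]
Since $X\ge-3$, we have $S(H,L)\ge0$. By \eqref{eq:q} and \eqref{eq:sub},
\begin{align*}
S(L,H)&\ge\psi_H(-\eta)\ge\psi_H(-1)+(1-\eta)q_H(-1)\ge\alpha/4,\\
S(L,L)&\le\psi_L(-\eta)+\eta+\eta^2\le(3-\eta)q_L(-\eta)+\eta+\eta^2\le4\eta,\\
S(H,H)&\le\eta\,\psi_H(-1)+2\cdot2\eta\le6\eta .
\end{align*}
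Hence $\alpha/4\le10\eta=\alpha/5$, a contradiction.
\end{proof}

For $\beta>0$, payments in period~0 would not help. A payment $y$ in period~0 has the same effect on both selves' choices as an unconditional payment $y/\beta$ in period~1.

\section{Mechanisms with Many Periods}\label{sec:dyn}

RP collects the same total payments as the $(m+1)$th price auction and changes only their timing. We now determine what timing can achieve in general.

There are periods $0,\dots,T$ and a settlement period $T+1$. All signal and decision sets are finite. In period $t\le T$, each agent privately observes a signal and reports one. The distribution of her signal is a known function of her own earlier signals and the earlier decisions, and draws are independent across agents. A \emph{policy} $\pi$ maps the reports so far to a binding public decision. Agent $i$ then receives a value $v_{i,t}$ that depends on her own signals and on the decisions up to and including period $t$. This allows delayed benefits. We set $v_{i,T+1}=0$.

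A \emph{schedule} specifies a payment $p_{i,t}$ for each $t\le T+1$, as a function of the reports so far. Its \emph{totals} are $P_i=\sum_t p_{i,t}$, and agent $i$'s \emph{lifetime utility} is $\sum_t v_{i,t}-P_i$. In period $t$, an agent with factor $\beta$ maximizes
\begin{equation}\label{eq:self}
v_{i,t}-p_{i,t}+\beta\,\mathbb{E}\Big[\sum_{k>t}(v_{i,k}-p_{i,k})\Big].
\end{equation}

As in~\cite{bv}, incentives are periodic ex post: the others report truthfully, and an agent may see their past and current reports before making her own. A \emph{situation} $h$ consists of an agent $i$, a period $t\le T$, a truthful history before $t$, and the others' period~$t$ signals. We include histories of probability zero, so every history of reports can be read as a truthful one.

\begin{definition}
Given $\pi$, a schedule is \emph{truthful at $\beta$} if, in every situation and for every current signal, reporting truthfully now and later maximizes \eqref{eq:self} over all current reports and all later reporting strategies.
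\end{definition}

If a schedule is truthful at both $\beta_i$ and $\bt_i$, then truth-telling is an equilibrium for agent $i$. Indeed, by backward induction, the later selves she imagines are truthful after truthful histories, and the definition covers whatever they do after a lie. For a fully naive agent the definition demands nothing extra, because she expects her later selves to follow the very strategy she would choose for them.

\subsection{The Critical Bias Factor}

Truthfulness at $1$ depends only on $(\pi,P)$. When it holds, we call $(\pi,P)$ \emph{truthful for rational agents}. Fix such a pair, and consider an agent in situation $h$ who has signal $s$ and reports $r$. Define:
\begin{enumerate}[$\bullet$]
\item the \emph{gain} $G_h(s,r)$, which is her current value $v_{i,t}$ after reporting $r$ minus her current value after reporting $s$;
\item the \emph{regret} $R_h(s,r)\ge0$, which is her expected lifetime utility under truth-telling minus the largest expected lifetime utility she can reach after reporting $r$.
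\end{enumerate}
Neither depends on the timing of payments. For a cycle $C=(s_1,\dots,s_k)$ of distinct signals, with $s_{k+1}=s_1$, let $G_h(C)=\sum_{l}G_h(s_l,s_{l+1})$, and define $R_h(C)$ likewise. The \emph{critical bias factor} is
\[
\beta^*(\pi,P)=\max_{h,\,C:\ G_h(C)>0}\ \frac{G_h(C)}{G_h(C)+R_h(C)},
\]
with $\beta^*=0$ if no cycle has positive gain. Write $p_h(r)$ for the agent's current payment when she reports $r$ in situation $h$.

\begin{lemma}\label{lem:split}
Let $(\pi,P)$ be truthful for rational agents. A schedule with totals $P$ is truthful at $\beta$ if and only if, for all $h$, $s$ and $r$,
\begin{equation}\label{eq:split}
(1-\beta)\big(G_h(s,r)-p_h(r)+p_h(s)\big)\le\beta R_h(s,r).
\end{equation}
\end{lemma}

\begin{proof}
Up to a term fixed before period $t$, the objective \eqref{eq:self} equals $(1-\beta)(v_{i,t}-p_{i,t})$ plus $\beta$ times expected lifetime utility. Later reports affect only the second part. The best strategy that starts with $r$ therefore improves on truth-telling by exactly the left side of \eqref{eq:split} minus the right side.
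\end{proof}

\begin{theorem}\label{thm:dyn}
In the finite model above, let $(\pi,P)$ be truthful for rational agents, and let $\beta_0\in[0,1]$. The following are equivalent:
\begin{enumerate}[(i)]
\item Some schedule with totals $P$ is truthful at $\beta_0$.
\item $\beta_0\ge\beta^*(\pi,P)$.
\item A single schedule with totals $P$ is truthful at every $\beta\in[\beta_0,1]$.
\end{enumerate}
If $P\ge0$, the schedule in (iii) can be chosen so that cumulative payments are always non-negative. Furthermore, a policy admits a schedule that is truthful at every $\beta\in(0,1]$ if and only if some totals make it truthful for rational agents and no cycle has positive gain.
\end{theorem}

\begin{proof}
Condition (ii) says exactly that $(1-\beta_0)G_h(C)\le\beta_0R_h(C)$ for all $h$ and $C$. Summing \eqref{eq:split} around a cycle cancels the payments, so (i) implies (ii). Clearly (iii) implies (i).

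Assume (ii). If $\beta_0=1$, collect everything at settlement. Otherwise, fix $h$ and give the arc from $s$ to $r$ the length
\[
\ell(s,r)=\frac{\beta_0}{1-\beta_0}R_h(s,r)-G_h(s,r).
\]
By (ii), no cycle has negative length. Let $p_h(s)$ be the least length of a path starting at $s$, the empty path included, plus a constant chosen so that $\min_s p_h(s)=0$. Then $p_h(s)\le\ell(s,r)+p_h(r)$, which is \eqref{eq:split} at $\beta_0$. Do this in every situation, and set $p_{i,T+1}=P_i-\sum_{t\le T}p_{i,t}$. The totals are $P$, so the regrets are unchanged.

Now let $\beta\ge\beta_0$. If $G_h(s,r)-p_h(r)+p_h(s)\le0$, then \eqref{eq:split} holds because $R_h\ge0$. Otherwise its left side decreases in $\beta$ and its right side does not, so it again holds. This proves (iii). Every payment before settlement is non-negative, and the final cumulative payment is $P_i$.

For the last claim, a schedule that is truthful at every $\beta\in(0,1]$ is truthful for rational agents, and has $\beta^*=0$ by (ii). Hence no cycle has positive gain. The converse is (iii) with $\beta_0=0$.
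\end{proof}

\begin{example}
Suppose that a single agent learns her future value only at the time of use. Her immediate and future values are either $(-3,4)$ or $(-1,0)$. The efficient policy serves her in the first state only. The cycle through the two states has gain $3-1=2$. Its regret is $1+1=2$ for any truthful totals, since these cancel. Hence $\beta^*=1/2$. The assumption that $w_i$ is known at booking therefore cannot simply be dropped from Theorem~\ref{thm:main}. \qed
\end{example}

\subsection{Reservations with Arrivals and Reallocation}

In a \emph{reservation environment}, each agent $i$ has a publicly known booking date $e_i$. On that date she privately learns her future value $w_i$ and the law of her immediate values, both drawn from a known finite prior. She may learn that she has no use for the service, which models random arrivals. In each period $t>e_i$, she observes an immediate value $y_{i,t}$. These values form a Markov chain on a finite set of reals, possibly time-inhomogeneous, and unaffected by decisions. Agents are independent.

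The planner may serve up to $m_t$ agents in period $t$, with $m_T=0$. Each agent is served at most once, and only after her booking date. Service in period $t$ gives her $y_{i,t}$ in that period and $w_i$ in the next. We assume that shocks are not amplified:
\begin{enumerate}
\item[(B)] For each possible chain, each period and any two current values $y,y'$, the next values $Y,Y'$ can be coupled so that $\E{|Y-Y'|}\le|y-y'|$.
\end{enumerate}
This covers independent draws, values that persist with a fixed probability and are otherwise redrawn, and random walks clipped to an interval.

\begin{theorem}\label{thm:res}
In every reservation environment satisfying (B), some policy that maximizes expected welfare has a schedule that is truthful at every $\beta\in[0,1]$. Cumulative payments are always non-negative. Each agent pays nothing up to and including her booking date, and on that date her expected lifetime utility is non-negative.
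\end{theorem}

\begin{proof}
Let $W_t$ be the optimal expected welfare from period $t$ on, given the signals through $t$ and the earlier decisions. Let $\pi$ be the optimal policy found by backward induction, with ties broken by a fixed order on subsets of $N$.

\emph{Step 1: totals.} We use the pivot payments of~\cite{bv}. Let $W_t^{-i}$ be the corresponding optimum when only the values of agents other than $i$ count, with $W_{T+1}^{-i}=0$. It depends only on their signals and the earlier decisions. Evaluating at the reports, set
\[
P_i=\sum_{t=e_i}^{T}\rho_{i,t},\qquad \rho_{i,t}=W_t^{-i}-\sum_{j\ne i}v_{j,t}-\mathbb{E}_t\big[W_{t+1}^{-i}\big],
\]
where $\mathbb{E}_t$ conditions on the signals and decisions through $t$. The Bellman equation for $W_t^{-i}$ gives $\rho_{i,t}\ge0$.

Fix a situation with $t\ge e_i$. Under any strategy of agent $i$, telescoping gives
\[
\mathbb{E}\Big[\sum_{k=t}^{T}(v_{i,k}-\rho_{i,k})\Big]=\mathbb{E}\Big[\sum_{k=t}^{T}\sum_{j\in N}v_{j,k}\Big]-W_t^{-i}.
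\]
Every strategy induces a feasible policy. This quantity is therefore at most $W_t-W_t^{-i}$, and truth-telling attains it. She has nothing to report before $e_i$, so $(\pi,P)$ is truthful for rational agents. Her expected lifetime utility at booking is $W_{e_i}-W_{e_i}^{-i}$. This is non-negative, because the others' optimum can be attained without serving her.

\emph{Step 2: the policy is a cutoff rule.} Fix $t>e_i$ and all data other than $y=y_{i,t}$. If $i$ has already been served, $W_t$ does not depend on $y$. Otherwise, let $Q_t(A,y)$ be the expected welfare from serving the feasible set $A$ now and continuing optimally. By the Markov property, it does not depend on her earlier immediate values.

We claim that every $Q_t(A,\cdot)$, and hence their maximum $W_t$, is $1$-Lipschitz. If $i\in A$, then $Q_t(A,y)$ is $y$ plus a constant. If $i\notin A$, then $y$ enters only through the distribution of $y_{i,t+1}$, and the claim follows from (B) and the claim for $W_{t+1}$. Backward induction from $W_{T+1}=0$ proves it.

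Thus $Q_t(A,y)-y$ is non-increasing in $y$ for every $A$, and constant when $i\in A$. Suppose that $\pi$ chooses a set $A\ni i$ at $y$, and let $y'>y$. Then $A$ is still optimal at $y'$, and no new set has become optimal, so $\pi$ chooses $A$ again. Hence either no current report gets $i$ served, or she is served exactly when her report is at least some cutoff $c$.

\emph{Step 3: timing.} If no current report gets $i$ served, as is the case for $t\le e_i$, then $G_h=0$ and we set $p_h=0$. Otherwise, charge her $c^+$ now if she is served and $(-c)^+$ if she is not. Being served then changes her current utility by $y-c$, so a truthful report maximizes current utility. In both cases $G_h(s,r)-p_h(r)+p_h(s)\le0$. Settle the difference from $P_i$ in period $T+1$. Then \eqref{eq:split} holds for every $\beta$, and Lemma~\ref{lem:split} gives truthfulness. All payments before settlement are non-negative, and so is $P_i$.
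\end{proof}

\section{Conclusion}

In the model of~\cite{source}, a penalty that is returned one period later removes the whole welfare cost of present bias, while no mechanism without delayed payments secures any fraction of the first best. In finite multi-period environments, the total payments take care of an agent's long-run incentives, and their timing can take care of her bias exactly down to the critical factor $\beta^*$.

Two questions remain open. One is the best welfare attainable when agents are more biased than $\beta^*$ allows. The other is empirical: how strongly people respond to a charge that they know will be returned.

\appendix

\section{Strict Incentives}\label{app:strict}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Each agent reports a continuous function $\hat g_i:[0,\infty)\to[0,\infty)$ and an amount $d_i\ge0$. The true $g_i$ is finite and $1$-Lipschitz, so it is a valid report. With probability $1-\varepsilon$, the mechanism runs RP on the pairs $(\hat g_i(0),d_i)$.

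With probability $\varepsilon$, it runs a test based on three independent draws: a uniformly random agent $i$, a price $q\sim\mathrm{Exp}(1)$, and a fee $f$ that is $0$ with probability $1/2$ and $\mathrm{Exp}(1)$ otherwise. If $\hat g_i(q)\ge f$, agent $i$ is assigned, with base payment $f+q$, penalty $z=-q$ and refundable penalty $d_i$. Nobody else is assigned, and unassigned agents pay nothing. An assigned agent pays $f+q$ or $f+d_i$ in period~1, and recovers $d_i$ only in the second case. Cumulative payments are thus non-negative.

Condition on the test selecting $i$, $q$ and $f$. By Lemma~\ref{lem:key}, her utility under period~1 factor $\kappa$ is
\begin{equation}\label{eq:test}
\one{\hat g_i(q)\ge f}\,\Big(g_i(q)-f-\E{|V_i-q|\,\one{D}}\Big).
\end{equation}
This is at most $(g_i(q)-f)^+$, and the truthful report attains that bound for every $\kappa$. Together with Theorem~\ref{thm:main}, this gives dominance and the participation property. A truthful agent in the test uses the resource only when $V_i\ge q\ge0$. The test therefore contributes non-negative welfare, and total welfare is at least $(1-\varepsilon)\FB(\theta)$.

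No report does better than the truthful one in any branch. For uniqueness, it thus suffices to find a strict loss on an event of positive probability. If $\hat g_i\ne g_i$, then by continuity they differ on an interval. With positive probability, $f$ lies strictly between $\hat g_i(q)$ and $g_i(q)$, and then \eqref{eq:test} is strictly below $(g_i(q)-f)^+$. This proves (b), because on such a class every false report has $\hat g_i\ne g_i$.

For (a), it remains to consider $d_i\ne w_i$, so that $\delta=(1-\bt_i)(w_i-d_i)\ne0$. When $f=0$, she is assigned for every $q$. By (A1), $V_i>0$ with positive probability. Given any such value, $V_i-q$ has a positive density on $(-\infty,V_i)$, so it lies strictly between $0$ and $\delta$ with positive probability. In that case $D$ occurs for $\kappa=\bt_i$, and $|V_i-q|>0$. The expected loss in \eqref{eq:test} is therefore strictly positive.
\end{proof}

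\end{document}
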